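\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Sharp Global Rates for Random-Feature Newton Methods in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-feature Newton methods for kernel risk minimization consume two resources: $m$ random features and $T$ exact products with the Gram matrix. We study the best accuracy that these resources allow. Let $N$ be the ratio of loss smoothness to effective regularization, and let $M=T+m/\log(e+m/T)$. We give a method whose error, up to a factor $O(1+N)$, is $\exp(-\Omega(T\log(1+\sqrt{M/N})))$ for every smooth convex loss and every initial point. The rate is globally superlinear with a fixed set of features, and it needs no Lipschitz Hessian. We also prove a lower bound for all randomized algorithms. It matches the exponent up to a universal constant when $m\le T$, when $m\ge T^2$, and when $m+T\ge N\log^2(e+N)$. Otherwise it matches within a factor $O(\sqrt{\log(e+m/T)})$.
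\end{abstract}

\section{Introduction}
Training a kernel model on data $\{(x_i,y_i)\}_{i=1}^n$ amounts to solving
\begin{equation}\label{eq:risk}
\min_{w\in\R^n}\Big\{F(w)\triangleq\frac1n\sum_{i=1}^n\ell_i([Kw]_i)+\frac\lambda2w^\top Kw\Big\},
\end{equation}
where $K$ is the Gram matrix, $\ell_i=\ell(y_i,\cdot)$ is the loss, and $\lambda>0$. This problem is often too ill-conditioned for gradient methods, while an exact Newton step costs $O(n^3)$. Random features \cite{RR} offer a cheap source of curvature information.

\subsection{Risk Minimization in RKHS}
Chang and Shahrampour \cite{CS} consider $K=K_1+\mu I$ with $\mu>0$. Their method, RFN, replaces $K_1$ by a random-feature estimate inside $\nabla^2F$. If $F$ has condition number $\kappa$, they guarantee a global contraction factor $1-\Omega(\kappa^{-2})$. They estimate the number of features needed per iteration by $n^2/(\lambda\mu)^2$, up to a logarithm. Their superlinear rate also requires a Lipschitz Hessian, an initial point near the solution, and a feature count that grows geometrically with the iteration number.

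RFN accesses the kernel in only two ways: it samples features, and it multiplies vectors by $K$. This suggests a question about all methods of that kind.

\begin{problem}\label{P1}
How accurately can \eqref{eq:risk} be solved with $m$ random features in total and $T$ products with $K$?
\end{problem}

\subsection{Our Contributions}
Suppose that each $\ell_i'$ is $\lambda_1$-Lipschitz. Our answer is expressed through
\begin{equation}\label{eq:NM}
N\triangleq\frac{n}{\mu+n\lambda/\lambda_1}\le\min\Big\{\frac{\lambda_1}{\lambda},\frac n\mu\Big\},\qquad
\Lambda\triangleq\log\Big(e+\frac mT\Big),\qquad M\triangleq T+\frac m\Lambda .
\end{equation}
\begin{itemize}
\item We give a method, Dual Random-Feature Newton (DRFN), with squared relative error $C(1+N)(1+c\sqrt{M/N})^{-T/2}$ (Theorem~\ref{thm:upper}). This holds for all $m\ge0$, all $\mu\ge0$, all smooth convex losses and all initial points.
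\item Its Hessian approximation uses a few exact products to repair the directions that the features estimate badly. This reduces the oversampling factor of matrix concentration to $\log(e+m/T)$ (Lemma~\ref{lem:spec}).
\item A simpler variant, which draws a fixed number of features per iteration, converges Q-superlinearly from any point (Theorem~\ref{thm:super}).
\item We prove a lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). It shows that the exponent of DRFN is optimal up to a constant outside one window of parameters, where a factor $\sqrt\Lambda$ remains (Corollary~\ref{cor:rate}).
\end{itemize}
Proofs that are not given in the text are in the Appendix.

\subsection{Related Literature}
\noindent\textbf{-- Stochastic Newton Methods:}
Na, Derezi\'nski and Mahoney \cite{NDM} obtain a contraction factor of order $\sqrt{\log t/t}$ with a fixed batch size by averaging past Hessians. They assume a Lipschitz Hessian, and the rate begins after a transient that depends polynomially on $\kappa$. Jiang et al.\ \cite{JDM} shorten the transient. Theorem~\ref{thm:super} borrows the averaging idea and removes both restrictions for \eqref{eq:risk}. Marteau-Ferey et al.\ \cite{MBR} obtain global linear convergence for generalized self-concordant losses, using Nystr\"om sampling in the kernel case.

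\noindent\textbf{-- Dual Sketching and Preconditioning:}
The idea of repeatedly solving a sketched dual problem is due to Zhang et al.\ \cite{ZMJ}, and Wang et al.\ \cite{WLM} accelerate it for least squares. Our outer iteration is of this type. For the quadratic loss, random-feature preconditioning \cite{ACW,AKM} corresponds to our rate with $m/\log m$ in place of $M$. Preconditioning from products alone \cite{FTU,LZX} corresponds to $T$ in place of $M$; see \cite{KOS} for a related result on matrix games. Our $M$ is at least as large as both up to a constant, and it exceeds both by a factor of order $\log m/\log\log m$ when $T=m/\log m$. Low-rank repair of a preconditioner appears in \cite{HM}. Our repair combines the range finder of \cite{HMT} with a randomized block DFP update \cite{GR}.

\noindent\textbf{-- Lower Bounds:}
Derezi\'nski, Epperly and Meyer \cite{DEM} prove that randomized solvers for positive definite systems need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products. Shamir \cite{Sh} obtains this in dimension $O(T^2)$. Bounded features constrain the trace of $K_1$, so a sharp answer to Problem~\ref{P1} calls for hard instances of dimension $O(T)$. The earlier bounds that we know in that setting lose polylogarithmic factors \cite{BHS,LZX,WF}, and none of these works allows random features. We replace the shift in Nesterov's hard quadratic \cite{Nes} by a Haar unitary matrix. We use the hidden-Haar principle of \cite{DEM}, together with a resolvent potential that works in dimension $O(m+T)$.

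\section{Dual Random-Feature Newton Method}
\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and nuclear norms, and $\norm v_B^2=v^\top Bv$. Singular values $\sigma_j(\cdot)$ are in decreasing order. The orthogonal projector onto $\mathcal V$ is $\Pi_{\mathcal V}$. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

\subsection{Background on Random Features and Duality}
We make two assumptions throughout.
\begin{assumption}\label{A1}
Each $\ell_i:\R\to\R$ is convex and has a $\lambda_1$-Lipschitz derivative.
\end{assumption}
\begin{assumption}\label{A2}
$K=K_1+\mu I$, where $\mu\ge0$ and $K_1=\E[zz^\top]$ for a random vector with $\norm z^2\le n$.
\end{assumption}
Assumption~\ref{A2} holds for $z=(\phi(x_i,\omega))_{i\le n}$ with $|\phi|\le1$, as in \cite{CS}. An \emph{$(m,T)$-algorithm}, with $m\ge0$ and $T\ge1$, knows $n,\lambda,\lambda_1,\mu$ and the losses. It receives $m$ independent copies of $z$ and makes at most $T$ adaptive queries $v\mapsto Kv$. Randomization and all other computation are unrestricted.

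Put $\bar\mu=\mu+n\lambda/\lambda_1$, $a=z/\sqrt{\bar\mu}$, $A=\E[aa^\top]$ and $Q=A+I$. Then $\norm a^2\le N$. Let $\widehat A=\frac1m\sum_ia_ia_i^\top$ be the empirical version of $A$, with $\widehat A=0$ if $m=0$. The scaled Fenchel dual of \eqref{eq:risk} is
\[
G(w)=g(w)+\tfrac12w^\top Qw,\qquad
g(w)=\frac1{n\lambda\bar\mu}\sum_{i=1}^n\ell_i^*(-n\lambda w_i)-\frac{n\lambda}{2\lambda_1\bar\mu}\norm w^2 .
\]
Each conjugate $\ell_i^*$ is $1/\lambda_1$-strongly convex, so $g$ is proper, closed and convex. Thus $G$ is $1$-strongly convex and has a unique minimizer $w^\star$. Its optimality condition reads $\ell_i'([Kw^\star]_i)=-n\lambda w_i^\star$, which gives $\nabla F(w^\star)=0$. Hence $w^\star$ solves \eqref{eq:risk}, and
\[
F(w)-F(w^\star)\le\tfrac L2\norm{w-w^\star}^2,\qquad L=\lambda_1\norm K^2/n+\lambda\norm K .
\]

\subsection{Algorithm: Dual Random-Feature Newton (DRFN)}
Given $\widehat Q\succ0$, the proximal Newton step for $G$ is
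\begin{equation}\label{eq:step}
\mathcal N_{\widehat Q}(v)=\argmin_w\Big\{g(w)+w^\top Qv+\tfrac12\norm{w-v}_{\widehat Q}^2\Big\}.
\end{equation}
It uses one product with $K$. The loss is kept exactly, and only the constant matrix $Q$ is approximated. For this reason no locality condition will be needed.

With constants $c_0,c_1,C_1$ fixed in the proof of Lemma~\ref{lem:spec}, set
\[
s=\max\Big\{1,\frac{4N}{c_0M}\Big\},\quad
\epsilon=\sqrt{\frac N{c_0sM}}\le\frac12,\quad
\chi=s\frac{1+\epsilon}{1-\epsilon},\quad
k=\Big\lfloor\frac{c_1T}\Lambda\Big\rfloor,\quad q=\lceil C_1\Lambda\rceil,\quad P=A+sI .
\]

\begin{algorithm}[h]
\caption{Dual Random-Feature Newton (DRFN)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $w_0$, budgets $m$ and $T$.
\STATE Sample $m$ features. Let $B_0=sI+\widehat A_{>k}$, where $\widehat A_{>k}$ is $\widehat A$ with its $k$ largest eigenvalues set to zero.
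\STATE If $k=0$, set $B=B_0$. Otherwise draw a standard Gaussian $\Gamma\in\R^{n\times4k}$ and set
\[
V=(B_0^{-1}P-I)^qB_0^{-1/2}\Gamma,\quad J=I-V(V^\top PV)^\dagger V^\top P,\quad
B=PV(V^\top PV)^\dagger V^\top P+J^\top B_0J .
\]
\STATE Set $\widehat Q=B/(1-\epsilon)$ and $v_1=w_1=\mathcal N_{\widehat Q}(w_0)$.
\FOR{$t=1$ \textbf{to} $\lceil T/2\rceil-1$}
\STATE $w_{t+1}=\mathcal N_{\widehat Q}(v_t)$ and $v_{t+1}=w_{t+1}+\frac{\sqrt\chi-1}{\sqrt\chi+1}(w_{t+1}-w_t)$.
\ENDFOR
\STATE \textbf{Output:} $\widehat w=w_{\lceil T/2\rceil}$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of Time Complexity}
Suppose $m+T\le n$. Apart from products with $K$, RFN spends $O(nm^2)$ operations in each iteration that uses $m$ features. DRFN spends $O(n(m+T)^2)$ once, to store $B$ as $sI$ plus a matrix of rank at most $m+T$.

For the quadratic loss, \eqref{eq:step} is then a Woodbury solve. In general, $\widehat Q$ has condition number at most $3(1+N/s)=O(M)$ on the event of Lemma~\ref{lem:spec}. Accelerated proximal gradient therefore solves \eqref{eq:step} to relative accuracy $\eta$ in $O(\sqrt M\log(1/\eta))$ sweeps. A sweep costs $O(n(m+T))$ operations and $n$ scalar proximal maps, and it does not access $K$. Our theorems treat \eqref{eq:step} as solved exactly.

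\begin{remark}
Methods that read individual entries of $K$, such as \cite{MBR,SZ}, lie outside Problem~\ref{P1}. We do not claim a better running time than theirs.
\end{remark}

\section{Theoretical Results}
We first bound the error of the Hessian approximation, then derive the convergence rates, and finally show how close they are to optimal.

\subsection{Spectral Bound for Hessian Approximation}
Instead of requiring $\widehat A$ to be accurate in every direction, we count the directions in which it fails.

\begin{lemma}[Outlier Count]\label{lem:count}
Let $m\ge1$, $s>0$, $P=A+sI$, $D=N/s$ and $0<\eta\le1$. The number $\nu$ of eigenvalues of $X_0=P^{-1/2}(\widehat A-A)P^{-1/2}$ outside $[-\eta,\eta]$ satisfies
\[
\E\nu\le\frac{2D}{\exp(m\eta^2/(4D))-1}.
\]
\end{lemma}
The usual analysis takes $m$ large enough that $\nu=0$. Algorithm~\ref{alg} tolerates $k$ outliers and removes them with exact products.

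\begin{lemma}[Repaired Spectral Approximation]\label{lem:spec}
The matrix $B$ is built with at most $T/2$ products with $K$. With probability at least $0.9$,
\[
(1-\epsilon)P\preceq B\preceq(1+\epsilon)P .
\]
\end{lemma}

\subsection{Global Convergence}
\begin{theorem}[Global Convergence]\label{thm:upper}
DRFN is an $(m,T)$-algorithm. With probability at least $0.9$, for every $w_0\in\R^n$,
\[
\norm{\widehat w-w^\star}^2\le2\big(G(\widehat w)-G(w^\star)\big)\le C(1+N)\Big(1+c\sqrt{M/N}\Big)^{-T/2}\norm{w_0-w^\star}^2 .
\]
\end{theorem}
To reach confidence $1-\delta$, run $O(\log(1/\delta))$ independent copies and keep the output with the smallest value of $G$.

\noindent\textbf{Discussion on DRFN vs.\ RFN:}
Once $M\ge N$, the error falls by a universal factor per product, in place of $1-\Omega(\kappa^{-2})$. A single batch of $O(N\log(e+N))$ features ensures this. For comparison, the experiments in \cite{CS} have $n=3000$, $\mu=1000$ and $\lambda$ of order $10^{-15}$. There $N\le3$, whereas $n^2/(\lambda\mu)^2>10^{29}$. Moreover, $M\ge T$, so the bound decays as $T^{-\Omega(T)}$ for any fixed $m$.

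\subsection{Global Superlinear Convergence}
The next variant does not need to know $T$ in advance.

\begin{theorem}[Global Superlinear Convergence]\label{thm:super}
Fix $m\ge1$ and $\delta\in(0,1)$. At iteration $t\ge1$, draw $m$ new features, form $\widehat A_t$ from all $mt$ features drawn so far, and set $w_t=\mathcal N_{I+\widehat A_t}(w_{t-1})$. Define
\[
\epsilon_t=\sqrt{\frac{4N\log(1+4Nt^2/\delta)}{mt}} .
\]
With probability at least $1-\delta$, for every $w_0$ and every $t$ with $\epsilon_t<1$,
\[
\norm{w_t-w^\star}_Q\le\frac{\epsilon_t}{1-\epsilon_t}\norm{w_{t-1}-w^\star}_Q .
\]
\end{theorem}
\begin{proof}
Write $\widehat Q=I+\widehat A_t$. By Lemma~\ref{lem:count} with $s=1$, the bound $\norm{Q^{-1/2}(\widehat Q-Q)Q^{-1/2}}\le\epsilon_t$ fails with probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$.

Let $\Delta_t=w_t-w^\star$. Optimality gives $-Qw_{t-1}-\widehat Q(w_t-w_{t-1})\in\partial g(w_t)$ and $-Qw^\star\in\partial g(w^\star)$. By monotonicity of $\partial g$,
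\[
(1-\epsilon_t)\norm{\Delta_t}_Q^2\le\norm{\Delta_t}_{\widehat Q}^2\le\Delta_t^\top(\widehat Q-Q)\Delta_{t-1}\le\epsilon_t\norm{\Delta_t}_Q\norm{\Delta_{t-1}}_Q .\qedhere
\]
\end{proof}
The error recursion in \cite{CS} has an additional quadratic term, which is what confines it to a neighborhood of $w^\star$.

\subsection{Lower Bound}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $N>0$, $m\ge0$ and $T\ge1$. Put $\overline M=M$ if $m\ge T^2$, and $\overline M=m+T$ otherwise. For every $(m,T)$-algorithm and every $n\ge C\overline M$, there is an instance with quadratic loss, $\mu>0$ and parameter $N$ on which, with probability at least $3/4$,
\[
\min\Big\{\frac{\norm{\widehat w-w^\star}^2}{\norm{w^\star}^2},\ \frac{F(\widehat w)-F(w^\star)}{F(0)-F(w^\star)}\Big\}\ge\frac c{(1+N)^4}\Big(1+C\sqrt{\overline M/N}\Big)^{-26T}.
\]
\end{theorem}
The hard features satisfy Assumption~\ref{A2}, but their individual entries need not be bounded by one.

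Let $\mathcal E$ be the infimum of all $\varepsilon$ for which some $(m,T)$-algorithm achieves $\norm{\widehat w-w^\star}^2\le\varepsilon\norm{w^\star}^2$ with probability $0.9$ on every instance with parameter $N$.

\begin{corollary}[Optimal Rate]\label{cor:rate}
Let $\Phi=T\log(1+\sqrt{M/N})$. If $\Phi\ge C\log(2+N)$, then
\[
c\,\Phi\le\log(1/\mathcal E)\le C\sqrt\Lambda\,\Phi .
\]
The factor $\sqrt\Lambda$ can be dropped if $m\le T$, if $m\ge T^2$, or if $m+T\ge N\log^2(e+N)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $\overline M\le m+T\le\Lambda M$ and $\log(1+\theta x)\le\theta\log(1+x)$ for $\theta\ge1$. If $m\le T$, then $\Lambda\le2$. If $m\ge T^2$, then $\overline M=M$. In the last case put $x=(m+T)/N\ge1$. Then $\Lambda\le\log(e+N)+\log x\le2\sqrt x$. Hence $M/N\ge\sqrt x/2$, and so $\log(1+\sqrt x)\le C\log(1+\sqrt{M/N})$.
\end{proof}

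The two theorems give the following special cases.
\begin{itemize}
\item For large $N$, accuracy $N^{-10}$ can be reached with $O(\log N)$ products if and only if $m=\Omega(N\log N)$. This is the number of features needed for a condition-free rate, including the logarithm.
\item With $m=0$ and $e^{-N}\le\varepsilon\le(2+N)^{-C}$, the number of products needed is $\Theta(N^{1/3}\log^{2/3}(1/\varepsilon))$.
\item For fixed $m$ and $N$, the optimal error is $T^{-\Theta(T)}$ as $T\to\infty$.
\end{itemize}

\section{Conclusion}
Applying random features to the dual problem, and repairing them with exact products, gives a global superlinear rate for every smooth convex loss. The exponent $T\log(1+\sqrt{M/N})$ is optimal up to a constant, except possibly when $T<m<T^2$ and $m+T<N\log^2(e+N)$. In that window we have not closed the gap of $\sqrt{\log(e+m/T)}$. The analysis is in exact arithmetic, and a numerical study is left for future work.

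\section{Appendix}
We use four known facts.
\begin{itemize}
\item[(F1)] \cite[Lemma 3.5.1]{Tr} Independent random symmetric matrices satisfy $\E\Tr\exp(\sum_iY_i)\le\Tr\exp(\sum_i\log\E e^{Y_i})$.
\item[(F2)] \cite[Theorem 10.6, with rank and oversampling $2k$]{HMT} Let $W\in\R^{n\times n}$ and $4\le4k\le n$. Let $\Gamma\in\R^{n\times4k}$ be standard Gaussian, and let $\Pi$ project onto $\mathrm{range}(W\Gamma)^\perp$. Then
\[
\E\norm{\Pi W}\le(1+\sqrt2)\sigma_{2k+1}(W)+e\Big(\frac1k\sum_{j>2k}\sigma_j(W)^2\Big)^{1/2}.
\]
If $4k>n$, then $\Pi W=0$ almost surely, so the bound still holds.
\item[(F3)] \cite[Theorem 10.42]{Be} In a Euclidean space, let $G=f+g$, where $f$ is $1$-smooth and $\chi^{-1}$-strongly convex and $g$ is proper, closed and convex. Proximal gradient with unit step and momentum $\frac{\sqrt\chi-1}{\sqrt\chi+1}$ satisfies
\[
G(x_t)-G(x^\star)\le(1-\chi^{-1/2})^t\Big(G(x_0)-G(x^\star)+\tfrac1{2\chi}\norm{x_0-x^\star}^2\Big).
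\]
\item[(F4)] \cite[Chapter 3]{Me} List the eigenvalues of an $r\times r$ Haar unitary matrix in random order. With respect to the uniform probability measure, the first $j$ have density
\[
f_j(\zeta_1,\dots,\zeta_j)=\frac{(r-j)!}{r!}\det\Big[\sum_{l=0}^{r-1}(\zeta_i\bar\zeta_{i'})^l\Big]_{i,i'\le j}.
\]
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:count}}
We adapt the intrinsic-dimension argument of \cite[Chapter 7]{Tr}. Let $\bar A=P^{-1/2}AP^{-1/2}$ and $Y_i=P^{-1/2}a_ia_i^\top P^{-1/2}-\bar A$. Then
\[
0\preceq\bar A\preceq I,\qquad\Tr\bar A\le D,\qquad\E Y_i=0,\qquad\norm{Y_i}\le D,\qquad\E Y_i^2\preceq D\bar A .
\]
Put $\theta=\eta/(2D)$ and $u=m\theta^2D=m\eta^2/(4D)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\E e^{\pm\theta Y_i}\preceq\theta^2D\bar A$. By (F1) and convexity of the exponential,
\[
\E\Tr\big(\cosh(m\theta X_0)-I\big)\le\Tr(e^{u\bar A}-I)\le D(e^u-1).
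\]
Every eigenvalue contributes a nonnegative amount to the trace on the left. Each outlier contributes at least $\cosh(2u)-1\ge(e^u-1)^2/2$. The claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:spec}}
We choose $C_1$ in Step 3, independently of $c_0$ and $c_1$. We then set $c_1=1/(8(C_1+2))$ and $c_0=c_1/1152$. Computing $V$ and $PV$ takes $4k(q+1)\le4c_1(C_1+2)T=T/2$ products. Put $\eta=\epsilon/12$ and $D=N/s=c_0\epsilon^2M$.

\emph{Step 1: there are few outliers.}
Define $X_0$ and $\nu$ as in Lemma~\ref{lem:count}. Suppose first that $m/\Lambda\le T$. Then $\Lambda\le2$ and $M\le2T$. Since $\norm{X_0}_*\le2D$, we get $\nu\le2D/\eta\le48c_0T/\Lambda$.

Otherwise $M\le2m/\Lambda$, so $m\eta^2/(4D)\ge\Lambda/(1152c_0)\ge\Lambda$. Lemma~\ref{lem:count} then gives $\E\nu\le2DT/m\le c_0T/\Lambda$.

In both cases $k+1>c_1T/\Lambda$, so Markov's inequality gives $\Pr(\nu>k)\le48c_0/c_1<0.05$. Fix features for which $\nu\le k$. If $k=0$, then $\norm{X_0}\le\eta$ and we are done. Assume $k\ge1$. Then $k\ge c_1T/(2\Lambda)$, and
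\begin{equation}\label{eq:Dk}
D/k\le(2c_0/c_1)\,\epsilon^2(\Lambda+m/T)\le\epsilon^2e^\Lambda .
\end{equation}

\emph{Step 2: the update compresses the error.}
Let $X=P^{-1/2}B_0P^{-1/2}-I$. It differs from $X_0$ by a matrix of rank at most $k$, so at most $2k$ of its eigenvalues lie outside $[-\eta,\eta]$. Also $\norm X_*\le2D$. Since $\norm{\widehat A_{>k}}\le N/k$, inequality \eqref{eq:Dk} gives $-I\prec X\preceq e^\Lambda I$.

By polar decomposition, $P^{1/2}B_0^{-1/2}$ equals $(I+X)^{-1/2}$ times an orthogonal matrix. Hence $P^{1/2}V=W\Gamma'$, where $\Gamma'$ is standard Gaussian and
\[
W=f(X),\qquad f(x)=(-x)^q(1+x)^{-q-1/2}.
\]
Let $\Pi$ project onto $\mathrm{range}(W\Gamma')^\perp$. Then $P^{1/2}JP^{-1/2}=\Pi$, and therefore
\[
P^{-1/2}BP^{-1/2}=(I-\Pi)+\Pi(I+X)\Pi=I+\Pi X\Pi .
\]

\emph{Step 3: the compressed error is small.}
For $|x|\le\eta$ we have $f(x)^2\le2(2\eta)^{2q}|x|/\eta$. Thus
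\[
\sigma_{2k+1}(W)^2\le2(2\eta)^{2q},\qquad\sum_{j>2k}\sigma_j(W)^2\le4(2\eta)^{2q}D/\eta .
\]
By (F2), \eqref{eq:Dk} and Markov's inequality, $\norm{\Pi W}^2\le Ce^\Lambda(\epsilon/6)^{2q}$ with probability at least $0.95$.

For $-1<x\le e^\Lambda$ with $|x|>\epsilon/2$,
\[
\frac{|x|}{f(x)^2}=(1+x)^2\Big(\frac{1+x}{|x|}\Big)^{2q-1}\le4e^{2\Lambda}(3/\epsilon)^{2q-1}.
\]
Hence $\pm X\preceq\frac\epsilon2I+4e^{2\Lambda}(3/\epsilon)^{2q-1}W^2$, which yields
\[
\norm{\Pi X\Pi}\le\epsilon/2+C\epsilon\,e^{3\Lambda}4^{-q}.
\]
Since $q\ge C_1\Lambda$ and $\Lambda\ge1$, this is at most $\epsilon$ for a large universal $C_1$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The number of products is at most $\lfloor T/2\rfloor+\lceil T/2\rceil=T$. On the event of Lemma~\ref{lem:spec}, the relation $Q\preceq P\preceq sQ$ gives $Q\preceq\widehat Q\preceq\chi Q$.

The point $w_1$ minimizes $G(w)+\frac12\norm{w-w_0}^2_{\widehat Q-Q}$, which is $1$-strongly convex in $\norm\cdot_{\widehat Q}$. Comparing its values at $w_1$ and $w^\star$ gives
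\[
G(w_1)-G(w^\star)+\tfrac12\norm{w_1-w^\star}^2_{\widehat Q}\le\tfrac12(1-\chi^{-1})\norm{w_0-w^\star}^2_{\widehat Q}\le(1-\chi^{-1/2})\norm{w_0-w^\star}^2_{\widehat Q}.
\]
In the inner product defined by $\widehat Q$, the loop is the method in (F3) started at $w_1$. Therefore
\[
G(w_t)-G(w^\star)\le(1-\chi^{-1/2})^t\norm{w_0-w^\star}^2_{\widehat Q},\qquad\norm{\widehat Q}\le3(N+s)\le C(1+N).
\]
It remains to bound the contraction factor. If $s>1$, then $\epsilon=1/2$ and $\chi^{-1/2}=\sqrt{c_0M/(12N)}$. If $s=1$, then $1-\chi^{-1/2}\le\epsilon$ and $1/\epsilon=\sqrt{c_0M/N}\ge2$. In both cases $1-\chi^{-1/2}\le(1+\sqrt{c_0M/(12N)})^{-1}$.\qed

\subsection{A Query Lower Bound in Linear Dimension}
\begin{lemma}\label{lem:haar}
Let $U$ be an $r\times r$ Haar unitary matrix. Fix $b\in\C^r$, $\rho\in(0,1)$ and $T\ge1$. An algorithm receives $m$ pairs $(u_i,Uu_i)$, where the $u_i$ are independent uniform unit vectors. It then makes $T$ adaptive queries $x\mapsto(Ux,U^*x)$ and outputs $\widehat x$. There is a universal $C_2$ such that, if $r\ge C_2(m+T)$, then with probability at least $0.9$,
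\[
\norm{b-(I-\rho U)\widehat x}\ge\tfrac12(1-\rho)\rho^{2T+2}\norm b .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: exposing $U$.}
We reveal $U$ one dimension at a time. After $t$ steps it is known on a $t$-dimensional subspace $\mathcal V$. Put $\mathcal W=U\mathcal V$ and $S=U\Pi_{\mathcal V}$. By invariance of Haar measure, given the history, $U$ restricts to a uniformly random isometry $\mathcal V^\perp\to\mathcal W^\perp$. There are two kinds of step.
\begin{itemize}
\item A \emph{forward} step chooses a unit $v\in\mathcal V^\perp$ and reveals $w=Uv$, a uniform unit vector in $\mathcal W^\perp$.
\item A \emph{backward} step chooses a unit $w\in\mathcal W^\perp$ and reveals $v=U^*w$, a uniform unit vector in $\mathcal V^\perp$.
\end{itemize}
Either step replaces $S$ by $S+wv^*$.

The triple $(U,u,Uu)$ has the same law as $(U,U^*u,u)$, so each initial pair is simulated by one backward step. Each query is simulated by one step of each kind. A final forward step ensures $\widehat x\in\mathcal V$. If a requested product is already known, we use an arbitrary admissible direction. There are $t_1=m+2T+1$ steps in a fixed order, and only $T+1$ are forward. The ratio $\delta_0=t_1/(r-t_1)$ is as small as we wish when $C_2$ is large.

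\emph{Step 2: the potential.}
Define $R=(I-\rho S)^{-1}$ and $\xi=\Pi_{\mathcal V^\perp}Rb$. Initially $\xi=b$. At the end $U\widehat x=S\widehat x$, so $\Pi_{\mathcal V^\perp}R(I-\rho U)\widehat x=\Pi_{\mathcal V^\perp}\widehat x=0$. Since $\norm R\le1/(1-\rho)$,
\begin{equation}\label{eq:pot}
\norm{b-(I-\rho U)\widehat x}\ge(1-\rho)\norm{\xi_{\rm final}} .
\end{equation}
With $h=\Pi_{\mathcal V^\perp}Rw$, the Sherman--Morrison formula shows that one step changes $\xi$ to
\begin{equation}\label{eq:upd}
\xi'=(I-vv^*)\Big(\xi+\frac{\rho\,v^*\xi}{1-\rho\,v^*h}\,h\Big).
\end{equation}

\emph{Step 3: $h$ has nearly unit length.}
We have $Rw=w+\rho SRw$, and the two summands are orthogonal. Thus $\norm{Rw}^2=1+\rho^2\norm{\Pi_{\mathcal V}Rw}^2$, and
\begin{equation}\label{eq:leak}
1-\norm h^2=(1-\rho^2)\norm{\Pi_{\mathcal V}Rw}^2=(\rho^{-2}-1)(\norm{Rw}^2-1).
\end{equation}
In particular, $w\mapsto h$ is a contraction on $\mathcal W^\perp$.

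Put $\varphi=1-\norm h^2$ in a forward step and $\varphi=0$ in a backward step. In a forward step, \eqref{eq:leak} shows that $\varphi=w^*Hw$ with $0\preceq H\preceq I$ and $\mathrm{rank}\,H\le t$. A uniform unit vector in $\C^l$ satisfies $\E(w^*Hw)^2=((\Tr H)^2+\Tr H^2)/(l(l+1))$. So, given the history, $\varphi$ has mean at most $\delta_0$ and variance at most $1/(r-t)$.

We need a better bound on the mean when $\rho$ is close to one. The conditional law of $U$ is invariant under $U\mapsto S+e^{i\theta}(U-S)$. The function $\zeta\mapsto(I-\rho S-\rho\zeta(U-S))^{-1}$ is analytic near the closed unit disc, because $\norm{S+\zeta(U-S)}\le1$ on that disc. By the mean value property, $R$ is the conditional expectation of $(I-\rho U)^{-1}$. Hence $R$ is a martingale, and $\E R=I$. Moreover, $SS^*=\Pi_{\mathcal W}$ gives
\[
R+R^*-I=R(I-\rho^2\Pi_{\mathcal W})R^*\succeq R\,\Pi_{\mathcal W^\perp}R^* .
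\]
Taking traces and expectations, we get $\E\norm{R\Pi_{\mathcal W^\perp}}_F^2\le r$. So $\E\norm{Rw}^2\le r/(r-t)\le1+\delta_0$ in a forward step. Together with \eqref{eq:leak} and the previous bound on the mean, this yields
\begin{equation}\label{eq:mean}
\E\varphi\le\delta_0\min\{1,\rho^{-2}-1\}\le3\delta_0\log(1/\rho).
\end{equation}

\emph{Step 4: the effect of one step.}
By homogeneity, normalize $\norm\xi=1$. If $\xi=0$, define the variables below from any unit vector of $\mathcal V^\perp$. Let $\gamma_1=v^*h$ and $\xi_\perp=(I-vv^*)\xi$.

In a forward step, put $\vartheta^2=\norm{\xi_\perp}^2+\rho^2|v^*\xi|^2\ge\rho^2$, $\alpha=\rho v^*\xi/\vartheta$ and $\gamma_2=\xi_\perp^*h/\vartheta$. Then $|\alpha|\le1$, and \eqref{eq:upd} gives
\[
\frac{\norm{\xi'}^2}{\vartheta^2}=1-|\alpha|^2+|\alpha|^2\frac{1-\varphi-|\gamma_1|^2}{|1-\rho\gamma_1|^2}+2\re\frac{\alpha\gamma_2}{1-\rho\gamma_1}.
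\]
In a backward step, put $\vartheta=1$ and $\gamma_2=v^*\xi$. Now $h$ is determined before $v$ is revealed, and
\[
\norm{\xi'}^2=1-|\gamma_2|^2+\rho^2|\gamma_2|^2\frac{\norm h^2-|\gamma_1|^2}{|1-\rho\gamma_1|^2}+2\re\frac{\rho\gamma_2(\xi^*h-\bar\gamma_2\gamma_1)}{1-\rho\gamma_1}.
\]
In both cases, each $\gamma_j$ is the inner product of the newly revealed vector with a known vector of norm at most one. So it has conditional mean zero and conditional second moment at most $1/(r-t)$.

Call the step \emph{good} if $|\gamma_1|,|\gamma_2|,\varphi\le1/10$. On this convex region, both right-hand sides are at least $1/2$, have uniformly bounded first and second derivatives in $(\gamma_1,\gamma_2,\varphi)$, and equal $1$ at the origin. Taylor's theorem shows that a good step satisfies
\begin{equation}\label{eq:log}
\log\frac{\norm{\xi'}^2}{\norm\xi^2}\ge\log\vartheta^2+Y-C\big(\varphi+|\gamma_1|^2+|\gamma_2|^2\big).
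\end{equation}
Here $Y=2\re(\rho|\alpha|^2\gamma_1+\alpha\gamma_2)$ in a forward step, and $Y=2\re(\rho\gamma_2\,\xi^*h)$ in a backward step. The variables $Y$ are defined at all steps and are martingale differences, with $\E Y^2\le16/(r-t)$.

\emph{Step 5: summation.}
Take $\delta_0\le1/20$. By Chebyshev's inequality, all steps are good with probability at least $1-600\delta_0$. Summing over all steps and using \eqref{eq:mean},
\[
\E\Big(\sum Y\Big)^2\le16\delta_0,\qquad\E\sum(|\gamma_1|^2+|\gamma_2|^2)\le2\delta_0,\qquad\E\sum\varphi\le3\delta_0(T+1)\log\frac1\rho .
\]
Also $\sum\log\vartheta^2\ge-2(T+1)\log(1/\rho)$. For a small universal $\delta_0$, Markov's inequality and \eqref{eq:log} therefore give, with probability at least $0.9$,
\[
\norm{\xi_{\rm final}}^2\ge e^{-1}\rho^{4(T+1)}\norm b^2 .
\]
Now apply \eqref{eq:pot}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
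We construct a random instance on which the bound holds with probability at least $3/4$. Averaging then gives a fixed instance.

\emph{Step 1: the instances.}
Let $d\le C\overline M$ be chosen below, and identify $\C^d$ with $\R^{2d}$. We take $n=2d$; larger $n$ is handled by padding features and labels with zeros. Put $\tau=N/(8d)$, and define $\rho\in(0,1)$ by $\tau=\rho/(1-\rho)^2$.

Let $U$ be unitary. Let $u$ be a random unit vector whose law is invariant under multiplication by phases and satisfies $\E uu^*=I/d$. Set $a=\sqrt{2d\tau}(I-U)u$. Then $\norm a^2\le N$. The real second-moment matrix of $a$ acts as $x\mapsto\E[a\re(a^*x)]=\frac12\E[aa^*]x$. Hence
\begin{equation}\label{eq:fact}
A=\tau(2I-U-U^*),\qquad I+A=(1-\rho)^{-2}(I-\rho U)(I-\rho U^*).
\end{equation}

Choose $\ell_i(x)=\frac12(x-y_i)^2$, $\lambda=1/(2N)$ and $\mu=n/(2N)$. Then $\lambda_1=1$ and $\bar\mu=n/N$, in agreement with \eqref{eq:NM}. Let $z=\sqrt{\bar\mu}\,a$ and $y=\bar\mu b$ for a fixed unit vector $b$. Then $w^\star=(I+A)^{-1}b$. With $\mathsf e=b-(I+A)\widehat w$,
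\[
F(\widehat w)-F(w^\star)=\frac{\bar\mu^2}{2n}\,\mathsf e^\top(A+\tfrac12I)(A+I)^{-1}\mathsf e .
\]
Since $\norm{w^\star}\le1$ and $\norm A\le N$, both ratios in the theorem are at least $\norm{\mathsf e}^2/(2(1+N)^2)$.

Next, $\rho^{-1/2}-\rho^{1/2}=\tau^{-1/2}$ gives $\rho\ge(1+\sqrt{8d/N})^{-2}$. As $4T+9\le13T$, it suffices to prove
\begin{equation}\label{eq:goal}
\norm{\mathsf e}^2\ge c(1+N)^{-2}\rho^{4T+9}.
\end{equation}
We will use $(1-\rho)^{-2}\le1+4\tau\le1+N$.

\emph{Step 2: the case $m<T^2$.}
Take $d=\lceil C_2(m+T+1)\rceil$. Let $U$ be Haar distributed and $u$ uniform on the sphere. A feature is computed from a pair $(u,Uu)$, and a product with $K$ from one query of Lemma~\ref{lem:haar}. One more query gives $\widehat x=(1-\rho)^{-2}(I-\rho U^*)\widehat w$. By \eqref{eq:fact}, $\mathsf e=b-(I-\rho U)\widehat x$. So, with probability at least $0.9$,
\begin{equation}\label{eq:res}
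\norm{\mathsf e}\ge\tfrac12(1-\rho)\rho^{2T+4}\norm b,
\end{equation}
which implies \eqref{eq:goal}.

\emph{Step 3: the case $m\ge T^2$.}
We hide a Haar block among eigenvectors that no feature reveals. Put $r=\lceil C_2(T+1)\rceil$ and $d=\lceil C_3m/\log(e+m)\rceil\le CM$, where $C_3\ge16$. Let $U=\Psi\,\mathrm{diag}(\zeta_1,\dots,\zeta_d)\Psi^*$. Here $\Psi$ is Haar unitary with columns $\psi_j$, and the $\zeta_j$ are independent and uniform on the unit circle. Let $u=e^{i\theta}\psi_j$ with $j$ and $\theta$ uniform.

Let $\mathcal J$ be the set of indices missed by all $m$ features. It is independent of $(\Psi,\zeta)$, and
\[
\E|\mathcal J|=d(1-1/d)^m\ge d(e+m)^{-1/8}\ge cC_3m^{3/4}\ge c'C_3r^{3/2}.
\]
The events $\{j\in\mathcal J\}$ are negatively correlated, so the variance of $|\mathcal J|$ is at most its mean. For any prescribed $C_4\ge1$, a large $C_3$ therefore ensures $|\mathcal J|\ge C_4r^{3/2}$ with probability at least $0.98$. Condition on sampled indices for which this holds.

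Consider the following \emph{planted} law. Choose a uniform $r$-subset $\mathcal I\subseteq\mathcal J$. Replace $(\zeta_j)_{j\in\mathcal I}$ by the randomly ordered eigenvalues of an independent $r\times r$ Haar unitary matrix $U'$. The likelihood ratio with respect to the original law is $\mathcal L=\E_{\mathcal I}f_r(\zeta_{\mathcal I})$. By (F4) and Hadamard's inequality,
\[
f_j\le\prod_{i=0}^{j-1}(1-i/r)^{-1}\le\exp\Big(-r\int_0^{j/r}\log(1-x)\,dx\Big)\le e^{j^2/r}.
\]
Let $Z=|\mathcal I\cap\mathcal I'|$ for an independent copy $\mathcal I'$. Integrating out the coordinates outside the intersection gives $\E\mathcal L^2=\E\int f_Z^2\le\E e^{Z^2/r}$. For $\sqrt r/20<j\le r$,
\[
\Pr(Z\ge j)\le\binom rj\Big(\frac r{|\mathcal J|}\Big)^j\le\Big(\frac{20e}{C_4}\Big)^j .
\]
Hence $\E\mathcal L^2\le e^{1/400}+\sum_{j\ge1}(20e^2/C_4)^j\le1.01$ for large $C_4$. The two laws are thus within total variation distance $\frac12\sqrt{0.01}=0.05$.

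Rotating the columns $\Psi_{\mathcal I}$ among themselves changes neither the law of $\Psi$ nor the sampled features. Under the planted law we may therefore write
\[
U=\Psi_{\mathcal I}U'\Psi_{\mathcal I}^*+\sum_{j\notin\mathcal I}\zeta_j\psi_j\psi_j^*,
\]
where $U'$ is Haar distributed and independent of the features and of all other variables in this formula. Condition on everything except $U'$. A product with $K$ now costs one query to $U'$. Moreover, $\Psi_{\mathcal I}^*\mathsf e$ is the residual of $\Psi_{\mathcal I}^*\widehat w$ for the system \eqref{eq:fact} built from $U'$, with right-hand side $b'=\Psi_{\mathcal I}^*b$. The argument for \eqref{eq:res}, with no initial pairs, gives
\[
\norm{\mathsf e}\ge\tfrac12(1-\rho)\rho^{2T+4}\norm{b'}
\]
with probability at least $0.9$.

Finally, for a fixed $j\in\mathcal I$, the variable $|\psi_j^*b|^2$ has the $\mathrm{Beta}(1,d-1)$ law. So $\norm{b'}^2\ge1/(100d)$ with probability at least $0.99$, and $1/d=8\tau/N\ge\rho/N$. Under the original law, \eqref{eq:goal} therefore holds with probability at least $1-0.02-0.05-0.1-0.01>3/4$.\qed

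\end{document}
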